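# How Much Adaptation Does Importance Sampling Need? Nearly Matching Sample Bounds for Logarithmic Integral Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Liu and Pang minimize the sum of a nonconvex function and a log-normalizer by repeatedly adapting an importance sampling density. We determine how much such adaptation can save in a fixed dimension $n\ge2$, when the normalizer is accessible only through exact samples. Let the feasible set be a cube and the log-integrand be convex and $L$-Lipschitz in the decision variable. If only $A$ samples may influence the choice of densities, then the worst-case sample complexity of global $\varepsilon$-minimization is $\varepsilon^{-2}(L^{n/2}+L^n/(A+1))$, up to logarithmic factors. The lower bound allows these $A$ samples to be drawn sequentially, while the upper bound uses only two rounds. The tradeoff extends to weakly convex log-integrands. For merely Lipschitz ones, adaptation saves at most logarithmic factors in the worst case. For convex problems at fixed accuracy, a fixed number $k$ of rounds costs $L^{n/k}$ samples, again up to logarithmic factors. All bounds count samples, not arithmetic operations.

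**Key words.** Logarithmic integral optimization, adaptive importance sampling, lower bounds, rounds of adaptivity, Macbeath regions.

## 1 Introduction

Maximum likelihood and maximum a posteriori (MAP) inference with an intractable normalizer lead to the problem

$$\underset{x\in X}{\textbf{minimize}}\ \ f(x)\triangleq c(x)+\log Z(x),\qquad Z(x)\triangleq\int_\Xi \exp(H(x,z))\,dz. \tag{1}$$

The *Adaptive Importance Sampling (AIS)-based surrogation* method of He, Liu and Pang [11] samples from the density $\pi_x\triangleq\exp(H(x,\bullet))/Z(x)$ at the current iterate, minimizes a sampled convex surrogate, and repeats. Their Theorem 12 gives almost sure subsequential convergence to a surrogation stationary point, and their experiments favor AIS over sampling from a fixed density. This leaves two questions.

- **(Amount of Adaptation)** Samples from densities chosen in advance can be drawn in parallel, whereas each adaptation must wait for earlier samples. How much adaptation is needed, and how many samples can it save?
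- **(Quality of the Solution)** How does the answer change when a stationary point is replaced by a global minimizer?

We study both questions for $X=[-1,1]^n$ with $n\ge2$ fixed, and with $c$ and $H(\bullet,z)$ being $L$-Lipschitz. The contributions are as follows.

1. Suppose that $H(\bullet,z)$ is $\mu$-weakly convex, and put $K=\min\{L+\mu,L^2\}$. We prove that a sampling algorithm whose densities depend only on its first $A$ samples needs, in the worst case, order
$$\varepsilon^{-2}\Big(K^{n/2}+\min\Big\{L^n,\ \frac{K^n}{A+1}\Big\}\Big) \tag{2}$$
samples to find a global $\varepsilon$-minimizer. The first term follows from a routine testing argument. The dependence on $A$ is the main point.

2. We attain (2), up to logarithmic factors, with at most two rounds. A single adaptation is therefore nearly as good as unlimited adaptation for global minimization.

3. When $c$ and $H(\bullet,z)$ are convex, we show that $k$ rounds cost $L^{n/k}$ samples, up to logarithmic factors, for fixed $k$ and $\varepsilon$. This lower bound also applies to locating the stationary points sought in [11].

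At a fixed small accuracy, and ignoring logarithms, the costs are:

| Problem class | 1 round | 2 rounds | $k\ge3$ rounds |
|---|---|---|---|
| $c$ and $H$ convex | $L^n$ | $L^{n/2}$ | $L^{n/k}$ |
| $c$ Lipschitz, $H$ convex | $L^n$ | $L^{n/2}$ | $L^{n/2}$ |
| $c$ and $H$ Lipschitz | $L^n$ | $L^n$ | $L^n$ |

Optimizing an importance sampling approximation of a likelihood goes back to Geyer and Thompson [6], and the cost of using one density is described in [3]. The closest complexity results concern one parameter and linear $H$. In that setting, estimating a log-partition ratio of size $q$ takes $q/\varepsilon^2$ samples up to logarithmic factors [18, 13, 8], and [8] estimates all ratios simultaneously. The logarithmic factors are studied further in [7]. Nonadaptive sampling attains the same order [9], so adaptation saves little there. Our results show that it saves a power of $L$ as soon as there are two parameters.

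Several tools are borrowed. The product estimator and its second-moment analysis come from annealing [15, 18]. Our cells are a version of Macbeath regions, and their overlap property and use in coverings are classical [5, 1]. The exponent $n/2$ is that of Dudley's approximation of convex bodies [4]. Hiding one new piece of an instance per round is standard in parallel lower bounds [16, 2]. The new ingredients are an instance whose decisive vertex escapes a sequential pilot, and a count of the cells that a nonadaptive pilot can certify.

Section 2 specifies the model, and Section 3 proves the lower bounds. Section 4 presents the two-round method. Section 5 analyzes it and states the main theorems. Appendix A extends the lower bounds to arbitrary proposal densities.

## 2 Logarithmic Integral Optimization with Limited Adaptation

Write $\Lambda\triangleq\log Z$. Unmarked norms are Euclidean, and $\mathbb B$ is the unit ball. An *instance with parameters* $(L,\mu)$, where $\mu\in[0,\infty]$, satisfies the following assumptions.

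1. **(Sets)** $X=[-1,1]^n$ with $n\ge2$, and $\Xi$ is a compact set of positive Lebesgue measure.
2. **(Lipschitz continuity)** $H$ is continuous, and $c$ and all $H(\bullet,z)$ are $L$-Lipschitz on $X$.
3. **(Weak convexity)** $H(\bullet,z)+\frac\mu2\|\bullet\|^2$ is convex on $X$. For $\mu=\infty$ this imposes no condition.

The function $\Lambda$ is $L$-Lipschitz, and it is convex when $\mu=0$. An *$\varepsilon$-minimizer* is a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$.

The symbols $C$, $\lesssim$ and $\asymp$ involve constants depending only on $n$, and also on $k$ in statements about $k$ rounds. We always assume $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$ for suitable constants of this kind.

**Definition 1.** A *sampling algorithm* knows $c,L,\mu,\varepsilon$ and has a random seed. A query at $x\in X$ draws a fresh $\zeta\sim\pi_x$ and returns the entire function $H(\bullet,\zeta)$. After at most $N$ queries the algorithm outputs a point, and it *succeeds* if this point is an $\varepsilon$-minimizer.

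The algorithm has *pilot size* $A$ if all queries after the $A$th are determined by the seed and the first $A$ answers. The first $A$ queries may be chosen sequentially. It uses *$k$ rounds* if its queries form $k$ batches, each determined by the seed and the answers to earlier batches. □

Thus $k$ iterations of AIS-based surrogation form a $k$-round algorithm, for any surrogates computed from $c$ and the sampled functions.

### 2.1 An application: Markov random fields with tied weights

In the MAP problem [11, (42)], divide the edge set $\mathcal E$ into $n$ classes, each with a common weight in $[0,\bar\gamma]$. After the weights are rescaled to $X$, the function $H(\bullet,z)$ is affine and one may take $L=\bar\gamma|\mathcal E|$. Minimizing out the signal leaves a concave $L$-Lipschitz function $c$. Hence $L$ measures the size of the model. Our upper bounds apply to this problem. The lower bounds concern the worst case over instances, not this particular field.

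## 3 Lower Bounds

### 3.1 A digression: finite mixtures

Each hard instance is specified by a finite sum $Z=\sum_\alpha Z_\alpha$ of positive *components*. To realize it, let $\Xi$ consist of disjoint closed intervals of lengths $Z_\alpha(0)$. On interval $\alpha$, set
$$H(\bullet,z)=H_\alpha\triangleq\log\big(Z_\alpha/Z_\alpha(0)\big).$$
A query at $x$ then returns $H_\alpha$ with probability $Z_\alpha(x)/Z(x)$. Multiplying a component by a constant does not change the function returned. All instances below are also B-differentiable, as required in [11].

We use the chain rule for the Kullback–Leibler divergence and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following consequence of $e^s\le1+s+s^2$ for $s\le1$. If $\pi'\propto\pi e^\psi$ and $|\psi|\le1$, then
$$\mathrm{KL}(\pi\|\pi')=\log\mathbb E_\pi e^\psi-\mathbb E_\pi\psi\le\mathbb E_\pi\psi^2. \tag{3}$$

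### 3.2 A lattice of components

Recall that $K=\min\{L+\mu,L^2\}$. For an integer $m\ge K/L$, put $R\triangleq K/(4\sqrt n\,m^2)$. For $a\in\mathcal A\triangleq\{-m,\dots,m\}^n$, define
$$Z_a(x)\triangleq\exp\Big(\phi(x)-R\sum_{i=1}^nh(mx_i-a_i)\Big),\qquad Z^0\triangleq\sum_{a\in\mathcal A}Z_a,$$
where $h$ and $\phi$ are chosen as follows.

- If $\mu\le L$, take $h(s)=s^2/2$ and $\phi(x)=Rm^2\|x\|^2/2$. Then $\log Z_a$ is affine, with slope at most $K/4\le L/2$.
- If $\mu>L$, take $\phi=0$, with $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-1/2$ otherwise. Then $\log Z_a$ has Lipschitz constant at most $\sqrt nRm\le L/4$ and weak convexity constant at most $Rm^2\le\mu$.

In both cases, adding an affine function of slope at most $Rm/2\le L/8$ to $\log Z_a$ preserves the parameters $(L,\mu)$.

**Proposition 2.** A sampling algorithm that succeeds with probability at least $0.6$ on all instances with parameters $(L,\mu)$ has $N\gtrsim K^{n/2}/\varepsilon^2$.

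*Proof.* Take $m=\lceil\sqrt K\rceil\ge K/L$, so that $R\asymp1$. The functions $q_b=Z_b/Z^0$ sum to one and satisfy $q_b(b/m)\ge q_*$ for a constant $q_*>0$. Put $c=-\log Z^0$ and $\eta=2\varepsilon/q_*$.

Instance $b$ has normalizer $Z^0-\eta Z_b$, and hence objective $\log(1-\eta q_b)$. Its $\varepsilon$-minimizers satisfy $q_b\ge q_*/2$. Any one output therefore succeeds for at most $2/q_*$ values of $b$.

By (3), the divergence between the answer at $x$ under $Z^0$ and that under instance $b$ is at most $4\eta^2q_b(x)$. These bounds sum over $b$ to $4\eta^2$. Applying the chain rule and Pinsker's inequality, and averaging over $b$, gives
$$0.6\le\frac{2}{q_*|\mathcal A|}+\sqrt{\frac{2\eta^2N}{|\mathcal A|}}.$$
Since $|\mathcal A|\ge K^{n/2}$ is large, the claim follows. □

### 3.3 A hidden vertex

We now replace one component by a smoothed cone. The pilot is unlikely to find the modified component. The remaining samples must then cover every possible position of the cone's vertex, because the information that decides the minimizer is concentrated there.

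**Proposition 3.** If the algorithm in Proposition 2 has pilot size $A$, then
$$N\gtrsim\varepsilon^{-2}\min\{L^n,\ K^n/(A+1)\}.$$

*Proof.* Take $m=\lceil\max\{K/L,\ C_1(A+1)^{1/n}\}\rceil$, where $C_1$ is fixed at the end. It suffices to show $N\gtrsim(mR)^n/\varepsilon^2$, because $mR\asymp K/m$.

Let $R_0\ge8$ be a large constant. If $R<R_0$, then $mR\lesssim\sqrt K$ and Proposition 2 applies. Assume therefore that $R\ge R_0$.

**Step 1 (the instances)** For $s\in\mathbb R^n$ and $|t|\le1/6$, define
$$W_t(s)\triangleq2\sum_{i=1}^n\cosh s_i+(1+t)e^{s_1/2}+(1-t)e^{-s_1/2}.$$
Then $W_t(s)\asymp e^{\|s\|_\infty}$. A *position* is a pair $u=(b,v)$ with $b\in\{0,\dots,m-1\}^n$ and $v\in\{0,\dots,\lfloor R/16\rfloor\}^n$. There are at least $(mR/16)^n$ positions. Given $u$ and $x$, write
$$r=\|mx-b\|_\infty,\qquad s=\tfrac R2(mx-b)-v,\qquad Z^{-b}=Z^0-Z_b,$$
and define
$$Z^{u,t}(x)\triangleq Z^{-b}(x)+e^{-R/4}Z_b(x)W_t(s).$$
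Expanding $W_t$ gives $2n+2$ *new* components. We call the two that involve $t$ *special*. By Section 3.2, this mixture has parameters $(L,\mu)$.

We need two estimates:
$$Z^{-b}\lesssim e^{-R/4}Z_b\quad\text{if }r\le\tfrac14,\qquad\quad Z^{-b}\ge e^{R(r-5/8)}Z_b\quad\text{if }r\ge1. \tag{4}$$
The first follows by summing over the lattice, since $h(w-j)-h(w)\ge|j|/4$ for $|w|\le1/4$ and $j\in\mathbb Z$. For the second, keep only the component indexed by a lattice point nearest to $mx$, and use $h(r)-h(1/2)\ge r-5/8$.

**Step 2 (one function $c$ for all positions)** Let $x_u^\pm$ be the points at which $s=\pm e_1/2$. They satisfy $r\le1/8+1/R\le1/4$, so they lie in $X$. By (4),
$$Z^{u,0}(x_u^\pm)\le Ce^{-R/4}Z_b(x_u^\pm)\le Z_b(x_u^\pm), \tag{5}$$
where the last inequality determines $R_0$.

For every position $u'=(b',v')$ we have
$$Z^{u',0}(x_u^\pm)\ge Z^{u,0}(x_u^\pm). \tag{6}$$
If $b'\ne b$, this follows from (5), because $Z^{u',0}\ge Z_b$. If $b'=b$, it holds because $\pm e_1/2$ minimize $W_0$ on $e_1/2+\mathbb Z^n$.

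Define the $L$-Lipschitz function
$$c(x)\triangleq\min_{u,\pm}\big\{L\|x-x_u^\pm\|-\log Z^{u,0}(x_u^\pm)\big\},$$
and let $f^{u,t}=c+\log Z^{u,t}$. By (6) and the Lipschitz continuity of $\log Z^{u,0}$, we have $f^{u,0}\ge0$ on $X$. Equality holds at $x_u^\pm$. Moreover,
$$Z^{u,t}=Z^{u,0}+2t\,e^{-R/4}Z_b\sinh(s_1/2).$$
Thus $f^{u,t}\ge0$ wherever $ts_1\ge0$. On the other hand, (5) gives $f^{u,t}\le-|t|/C_2$ at one of the points $x_u^\pm$, for a constant $C_2$.

Set $\eta=2C_2\varepsilon\le1/6$. Every $\varepsilon$-minimizer of $f^{u,\eta}$ has $s_1<0$, and every $\varepsilon$-minimizer of $f^{u,-\eta}$ has $s_1>0$. Let $\mathbb P^{u,t}$ be the joint law of the seed and all answers. Success with probability $0.6$ requires
$$\mathrm{TV}(\mathbb P^{u,\eta},\mathbb P^{u,-\eta})\ge0.2\qquad\text{for every }u. \tag{7}$$

**Step 3 (the information in one query)** Since $\|s\|_\infty\le Rr/2+R/16$, the second estimate in (4) gives, for $r\ge1$,
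$$\frac{Z_b+e^{-R/4}Z_bW_t(s)}{Z^{-b}}\lesssim e^{-R(r-1)/2}\lesssim e^{-r}.$$
Hence component $b$ under $Z^0$, and the new components under $Z^{u,t}$, have probability at most $Ce^{-r}$. This also holds trivially for $r<1$. Conditioned on avoiding these components, the two answer distributions agree. Their total variation distance is therefore at most $Ce^{-r}$.

The special components carry a fraction at most $2e^{-\|s\|_\infty/2}$ of the mass of the new ones. By (3), the divergence between the answers under $Z^{u,\eta}$ and $Z^{u,-\eta}$ is at most $C\eta^2e^{-r-\|s\|_\infty/2}$. For every fixed query $x$,
$$\sum_be^{-r}\lesssim1,\qquad\sum_{b,v}e^{-r-\|s\|_\infty/2}\lesssim1. \tag{8}$$

**Step 4 (replacing the pilot)** Let $\mathbb Q^{u,t}$ be the law obtained by answering the first $A$ queries from $Z^0$ and the others from $Z^{u,t}$. Under $\mathbb Q^{u,t}$, the joint law of *all query points* does not depend on $(u,t)$. This is where the pilot restriction is used.

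Couple $\mathbb P^{u,t}$ and $\mathbb Q^{u,t}$ until their first different answer. Step 3 and the first sum in (8) show that $\mathrm{TV}(\mathbb P^{u,t},\mathbb Q^{u,t})$ has average over $u$ at most $CA/m^n$. The chain rule and the second sum show that $\mathrm{KL}(\mathbb Q^{u,\eta}\|\mathbb Q^{u,-\eta})$ has average at most $CN\eta^2/(mR)^n$.

Combining these bounds with (7), the triangle inequality and Pinsker's inequality gives
$$0.2\le\frac{CA}{m^n}+C\sqrt{\frac{N\varepsilon^2}{(mR)^n}}.$$
Here $C$ does not depend on $C_1$. Choose $C_1$ so that the first term is at most $0.1$. □

### 3.4 Nested vertices

**Proposition 4.** Suppose that a $k$-round algorithm finds a $1$-minimizer with probability at least $0.6$ whenever $c=0$ and every $H(\bullet,z)$ is linear and $L$-Lipschitz. Then $N\gtrsim L^{n/k}$.

*Proof.* Put
$$d_*=2^{k+1}\big(1+\log(2n(k+1))\big),\qquad m=\big\lfloor(L/(6d_*))^{1/k}\big\rfloor\ge2,\qquad r_j=3d_*m^{k-j}\quad(0\le j\le k).$$
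Independently draw $v_1,\dots,v_k$ uniformly from $\{1,\dots,m\}^n$ and $v_{k+1}$ uniformly from $\{0,e_1\}$. Set $u_0=0$, $u_j=u_{j-1}+r_jv_j$ for $1\le j\le k$, and $u_{k+1}=u_k+r_kv_{k+1}$. Then $\|u_i-u_j\|_\infty\le2r_j$ for $i>j$. In particular, $u_{k+1}/L\in X$.

Let $b_j=2^{1-j}r_j$ for $j\le k$ and $b_{k+1}=0$. Define
$$Z=\sum_{j=1}^{k+1}Z_j,\qquad Z_j(x)=2e^{-b_j}\sum_{i=1}^n\cosh\big(2^{-j}(Lx_i-u_{j,i})\big).$$
This is a mixture with linear $H$. With $d_j=\|Lx-u_j\|_\infty$, we have
$$\exp(2^{-j}d_j-b_j)\le Z_j(x)\le2n\exp(2^{-j}d_j-b_j).$$
It follows that $f(u_{k+1}/L)\le\log(2n(k+1))$, while $f(x)\ge2^{-k-1}d_{k+1}$. Every $1$-minimizer therefore has $d_{k+1}\le d_*$. Given $u_k$, no output succeeds for both values of $v_{k+1}$.

For $i>j$, the same bounds give
$$Z_i/Z_j\le2n\exp\big(2^{-j-1}(6r_j-d_j)\big).$$
Since $2^{-j-1}r_j\ge1$, the probability of an answer from $Z_{j+1}+\dots+Z_{k+1}$ is at most $Ce^{-d_j/r_j}$. For fixed $x$ and $u_{j-1}$, this bound has average over $v_j$ at most $Cm^{-n}$.

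Consider the experiment in which round $j$ is answered from $Z_1+\dots+Z_j$. Its round-$j$ queries and $u_{j-1}$ are jointly independent of $v_j$. It can therefore be coupled with the true experiment so that they differ with probability at most $CN/m^n$. Its output and $u_k$ are jointly independent of $v_{k+1}$, so it succeeds with probability at most $1/2$. Thus $0.6\le1/2+CN/m^n$. □

## 4 A Two-Round Importance Sampling Method

Whenever $H(\bullet,z)$ is convex, we extend it to $\mathbb R^n$ by $\min_{y\in X}\{H(y,z)+L\|\bullet-y\|\}$. The extension is convex and $L$-Lipschitz, and so is the resulting $\Lambda$. All queries remain in $X$.

### 4.1 Links and their assembly

For $x,y\in X$ and $m\ge1$, put $w_i=x+\frac im(y-x)$ and draw independent samples $\zeta_i\sim\pi_{w_i}$ for $0\le i<m$. The product
$$T_m(x,y)\triangleq\prod_{i=0}^{m-1}\exp\big(H(w_{i+1},\zeta_i)-H(w_i,\zeta_i)\big)$$
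has mean $Z(y)/Z(x)$. For $m=1$ it is the ordinary importance weight.

**Definition 5.** The pair $(x,y)$ is a *link of weight* $\kappa$ if $\mathbb E\,T_m^2\le e^{\kappa/m}(\mathbb E\,T_m)^2$ for every $m\ge1$. □

**Lemma 6.** (a) Every pair $(x,y)$ is a link of weight $L^2\|y-x\|^2$.

(b) If $\mu=0$ and $v=2(y-x)$, then $(x,y)$ is a link of weight $\Lambda(x+v)+\Lambda(x-v)-2\Lambda(x)$.

*Proof.* (a) Each factor $Y$ lies in $[e^{-a},e^a]$, where $a=L\|y-x\|/m$. From $(e^a-Y)(Y-e^{-a})\ge0$ we obtain
$$\mathbb EY^2\le2\cosh(a)\,\mathbb EY-1\le\cosh^2(a)(\mathbb EY)^2\le e^{a^2}(\mathbb EY)^2.$$
Multiply these inequalities over the $m$ factors.

(b) Convexity gives $2(H(w_{i+1},z)-H(w_i,z))\le H(w_{i+2},z)-H(w_i,z)$. Hence factor $i$ satisfies
$$\mathbb EY^2/(\mathbb EY)^2\le\exp\big(\Lambda(w_{i+2})-2\Lambda(w_{i+1})+\Lambda(w_i)\big).$$
Take $q\in\partial\Lambda(x)$ and let $g(t)=\Lambda(x+t(y-x))-\Lambda(x)-t\,q^\top(y-x)\ge0$. The exponents sum to
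$$g(1+1/m)-g(1)-g(1/m)\le g(2)/m\le(g(2)+g(-2))/m,$$
as required. □

From now on, $J\triangleq\lfloor\log_2L\rfloor+1$.

**Lemma 7.** Let the following be given:

- finite sets $V_0,\dots,V_J\subset X$ with $V_J=\{0\}$;
- numbers $\kappa_j\ge1$ with $\kappa_0=1$;
- maps $\sigma_j:X\to V_j$ such that $(\sigma_j(y),y)$ is a link of weight $\kappa_j$ for every $y\in X$.

Then one round of at most
$$C\varepsilon^{-2}\log^3(L/\varepsilon)\sum_{j=0}^{J-1}\kappa_{j+1}|V_j| \tag{9}$$
samples yields an $\varepsilon$-minimizer with probability at least $5/6$, for any continuous $c$.

*Proof.* Put $\tau=\varepsilon/(4(J+1))$. Let $\mathcal G$ be an $\varepsilon/(8L)$-net of $X$ with at most $C(L/\varepsilon)^n$ points.

For $y\in V_j$ with $j<J$, estimate $\Lambda(y)-\Lambda(\sigma_{j+1}(y))$ by $\log T_m(\sigma_{j+1}(y),y)$, where $m=\lceil32\kappa_{j+1}/\tau^2\rceil$. The relative variance of $T_m$ is at most $\tau^2/16$. By Chebyshev's inequality, the error is at most $\tau$ with probability at least $3/4$.

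For $y\in\mathcal G$, the logarithm of an average of $\lceil32/\tau^2\rceil$ copies of $T_1(\sigma_0(y),y)$ gives the same guarantee for $\Lambda(y)-\Lambda(\sigma_0(y))$. All grid points with the same $\sigma_0(y)$ share these samples.

Each grid point is joined to $0$ by the chain $y,\ \sigma_0(y),\ \sigma_1(\sigma_0(y)),\dots$, which has $J+1$ links. At most $(J+1)|\mathcal G|$ estimates occur in these chains. Replace each by the median of $\lceil C\log(L/\varepsilon)\rceil$ independent repetitions. By Hoeffding's inequality and a union bound, all have error at most $\tau$ with probability at least $5/6$. The sample count is bounded by (9).

Summing along the chains gives numbers $\lambda_y$ within $\varepsilon/4$ of $\Lambda(y)-\Lambda(0)$ for all $y\in\mathcal G$. The function $\widehat\Lambda(x)=\min_{y\in\mathcal G}\{\lambda_y+L\|x-y\|\}$ then satisfies
$$-\varepsilon/4\le\widehat\Lambda-\Lambda+\Lambda(0)\le\varepsilon/2\quad\text{on }X.$$
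Output a minimizer of $c+\widehat\Lambda$. □

**Corollary 8.** For every $\mu\in[0,\infty]$, one round of $C\varepsilon^{-2}L^n\log^4(L/\varepsilon)$ samples succeeds with probability at least $5/6$.

*Proof.* For $j<J$, let $V_j$ be a $2^j/L$-net of $X$ with at most $C(L/2^j)^n$ points. Lemma 6(a) allows $\kappa_j=4^j$ and $\kappa_J=nL^2$. Since $n\ge2$, the sum in (9) is at most $CJL^n$. □

### 4.2 Pilot samples and certified cells

To use fewer points, we need to know where $\Lambda$ is nearly affine. The pilot supplies approximate subgradients for this purpose.

**Lemma 9.** Let $\mu=0$. Draw $m$ independent samples from $\pi_x$, and let $p$ be the average of subgradients of the sampled functions at $x$. Then $\|p\|\le L$, and with probability at least $1-\beta$,
$$\Lambda(y)\ge\Lambda(x)+p^\top(y-x)-\frac{C\log(Lm/\beta)}{m}\qquad\text{for all }y\in2X.$$

*Proof.* For fixed $y$, the subgradient inequality and independence give
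$$\mathbb E\exp\big(m\,p^\top(y-x)\big)\le\exp\big(m(\Lambda(y)-\Lambda(x))\big).$$
Apply Markov's inequality on a $1/(Lm)$-net of $2X$ with at most $C(Lm)^n$ points. Passing from the net to $2X$ adds an error of at most $2/m$. □

We also use the net theorem of Haussler and Welzl [10], applied to ellipsoids:

**Fact.** For every convex body $D\subset\mathbb R^n$ and $\theta\in(0,1]$, some set of at most $C\theta^{-1}\log(2/\theta)$ points of $D$ meets every ellipsoid in $D$ of volume at least $\theta\operatorname{vol}D$.

---

**Algorithm for (1) with $\mu=0$ and $A\le L^{n/2}$: Two-Round AIS Method**

**Initialization.** Choose at most $A$ points $x_i\in X$ that meet every ellipsoid in $X$ of volume at least $\nu\triangleq C\log(A+2)/(A+1)$. For $A=0$ the requirement is vacuous when $C$ is large. Put $\ell\triangleq C\log L$.

**Pilot Round.** Draw one sample at each $x_i$, and let $p_i$ be a subgradient of the sampled function at $x_i$. Let $\mathcal F$ be the set of all convex $L$-Lipschitz functions $F:\mathbb R^n\to\mathbb R$ such that
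$$F(y)\ge F(x_i)+p_i^\top(y-x_i)-\ell\qquad\text{for all }i\text{ and all }y\in2X. \tag{10}$$
If $\mathcal F$ is empty, output $0$.

**Design Step.** For each $j=0,\dots,J-1$, put $\delta=2^j$ and $U=(1+\delta/L)X$. For $x\in U$, define the *certified cell*
$$M(x)\triangleq\{v:\ x\pm v\in U,\ \ F(x+v)+F(x-v)-2F(x)\le\delta\ \text{ for all }F\in\mathcal F\}.$$
Choose a maximal set $V_j\subset X$ such that the sets $x+\frac1{34}M(x)$, $x\in V_j$, are pairwise disjoint. For $y\in X$, let $\sigma_j(y)$ be a point $x\in V_j$ with $y\in x+\frac12M(x)$.

**Main Round.** Run the procedure of Lemma 7 with $\kappa_j=2^j$ for $j<J$ and $\kappa_J=4\sqrt nL$. □

---

Lemma 13 below shows that $V_j$ is finite and that $\sigma_j$ exists.

## 5 Analysis of the Method

The pilot generally cannot locate the places where $\Lambda$ bends sharply. We show that it nevertheless confines the minimizer of each linear tilt of $\Lambda$ to a set whose volume is small on average over the tilts. This suffices to count the certified cells.

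### 5.1 Cuts through a net

By John's theorem [12], the maximum-volume ellipsoid $o+E$ in a convex body $D$, where $E=-E$, satisfies $D\subseteq o+nE$.

**Lemma 10.** Let the following be given:

- a continuous convex function $G$ on a convex body $U$, with minimizer $y^*$;
- a finite set $Y\subset U$ and vectors $q_y$ such that $G(u)\ge G(y)+q_y^\top(u-y)-\gamma$ for all $u\in U$ and $y\in Y$;
- a convex body $D\subseteq U$ containing $y^*$, with John ellipsoid $o+E$, such that $q_y^\top(u-y)\le\gamma$ for all $u\in D$ and $y\in Y$.

If $Y$ meets every ellipsoid in $D$ of volume at least $(8n)^{-n}\operatorname{vol}D$, then $G\le G(y^*)+(2n+2)\gamma$ on $o+\frac14E$.

*Proof.* Let $S=\{u\in U:G(u)\le G(y^*)+(2n+2)\gamma\}$. If $y\in Y\cap(o+\frac12E)$, then $y+\frac12E\subseteq D$, so $|q_y^\top v|\le2\gamma$ for all $v\in E$. Since $y^*-y\in(n+\frac12)E$, the second hypothesis at $u=y^*$ gives $y\in S$.

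Suppose that some $w\in o+\frac14E$ lies outside $S$. Choose $\xi$ with $\xi^\top u<\xi^\top w$ for all $u\in S$, and let $e$ maximize $\xi^\top v$ over $v\in E$. The ellipsoid $w+\frac18(e+E)$ lies in $o+\frac12E$ and misses $S$. Its volume is at least $(8n)^{-n}\operatorname{vol}D$, so it contains a point of $Y$. This is a contradiction. □

For convex problems, the lemma yields a batched cutting-plane method.

**Proposition 11.** If $c$ is convex and $\mu=0$, a $k$-round algorithm succeeds with probability at least $2/3$ using at most $C\varepsilon^{-1}(L/\varepsilon)^{n/k}\log^2(L/\varepsilon)$ samples.

*Proof.* Put $\gamma=\varepsilon/(2n+2)$, $\theta=(\varepsilon/L)^{n/k}/C_3$ and $D_0=X$, where $C_3$ is a large constant. In round $j$, use the Fact to choose $Y_j\subset D_{j-1}$ meeting all ellipsoids in $D_{j-1}$ of relative volume at least $(8n)^{-n}\theta$.

Draw $\lceil C\varepsilon^{-1}\log(L/\varepsilon)\rceil$ samples at each $y\in Y_j$. Let $q_y$ be the vector from Lemma 9 plus a subgradient of $c$ of norm at most $L$. Set
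$$D_j=\{u\in D_{j-1}:\ q_y^\top(u-y)\le\gamma\text{ for all }y\in Y_j\}.$$
If $D_j$ has volume zero, stop with an arbitrary output.

By Lemma 9 and a union bound, with probability at least $2/3$ all the vectors satisfy $f(u)\ge f(y)+q_y^\top(u-y)-\gamma/2$ on $X$. Since $\|q_y\|\le2L$, every $D_j$ then contains $X\cap(x^*+\frac{\gamma}{4L}\mathbb B)$, where $x^*$ minimizes $f$. Hence $\operatorname{vol}D_k\gtrsim(\varepsilon/L)^n$.

For large $C_3$, some $j\le k$ therefore has $\operatorname{vol}D_j\ge\theta\operatorname{vol}D_{j-1}$. By Lemma 10, the center of the John ellipsoid of this $D_j$ is an $\varepsilon$-minimizer. □

### 5.2 The pairs that the pilot does not exclude

We return to the two-round method. Assume $\mathcal F\ne\emptyset$, and fix a level $\delta=2^j\in[1,L]$. Put
$$y_i=(1+\delta/L)x_i,\qquad\gamma=\ell+(2\sqrt n+1)\delta\lesssim\ell\delta.$$
The points $y_i$ meet every ellipsoid in $U$ of volume at least $2^n\nu$. Since $\|y_i-x_i\|\le\sqrt n\,\delta/L$, inequality (10) gives
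$$F(u)\ge F(y_i)+p_i^\top(u-y_i)-(\gamma-\delta)\qquad(F\in\mathcal F,\ u\in U). \tag{11}$$
Define the set of point–slope pairs
$$\Gamma\triangleq\{(y,p)\in U\times3L\mathbb B:\ (p_i-p)^\top(y-y_i)\le\gamma\text{ for all }i\}.$$

**Lemma 12.** The $2n$-dimensional volume of $\Gamma$ satisfies $\operatorname{vol}\Gamma\lesssim L^n\nu+(L\gamma)^{n/2}$.

*Proof.* Fix $F\in\mathcal F$ and put $\gamma'=(2n+2)\gamma$. For $p\in3L\mathbb B$, let $D(p)=\{y:(y,p)\in\Gamma\}$. Let $S(p)$ be the set of $\gamma'$-minimizers of $G(y)=F(y)-p^\top y$ on $U$.

By (11), the compact convex set $D(p)$ contains every minimizer of $G$. If $\operatorname{vol}D(p)\ge(16n)^n\nu$, Lemma 10 applies with the vectors $p_i-p$ and gives $\operatorname{vol}S(p)\ge(4n)^{-n}\operatorname{vol}D(p)$. In all cases,
$$\operatorname{vol}D(p)\lesssim\nu+\operatorname{vol}S(p). \tag{12}$$

To integrate the last term, we use Minty's change of variables [14], $w=y+p/L\in2X+3\mathbb B$. Let $u=u(w)$ minimize $F+\frac L2\|\bullet-w\|^2$ on $U$. If $y\in S(p)$, then
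$$F(u)\ge F(y)+p^\top(u-y)-\gamma',\qquad F(y)\ge F(u)+L(w-u)^\top(y-u).$$
Adding these inequalities gives $L\|y-u(w)\|^2\le\gamma'$. For fixed $w$, the point $y$ thus lies in a ball of radius $\sqrt{\gamma'/L}$. Consequently,
$$\int_{3L\mathbb B}\operatorname{vol}S(p)\,dp\lesssim L^n(\gamma'/L)^{n/2}.$$
Integrating (12) over $p$ completes the proof. □

### 5.3 Counting the certified cells

**Lemma 13.** Any set $V\subset X$ for which the sets $x+\frac1{34}M(x)$ are pairwise disjoint has $|V|\lesssim\delta^{-n}\operatorname{vol}\Gamma$. If $V$ is maximal, the sets $x+\frac12M(x)$, $x\in V$, cover $X$.

*Proof.* **Step 1 (nearby cells are comparable)** Each $M(x)$ is compact, convex and symmetric. For $F\in\mathcal F$ and $q\in\partial F(x)$, the function $g=F-F(x)-q^\top(\bullet-x)$ is nonnegative and at most $\delta$ on $x+M(x)$. By convexity, it is at most $\delta/2$ on $x+\frac12M(x)$.

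If $y\in x+\frac14M(x)$ and $v\in\frac14M(x)$, it follows that $y\pm v\in U$ and $g(y+v)+g(y-v)-2g(y)\le\delta$. Hence $M(x)\subseteq4M(y)$. If in fact $y\in x+\frac1{16}M(x)$, then $x\in y+\frac14M(y)$, and we may exchange $x$ and $y$. Thus
$$y\in x+\tfrac1{16}M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subseteq M(y)\subseteq4M(x). \tag{13}$$

**Step 2 (a small cell leaves many slopes possible)** Let $y\in U'\triangleq(1+\frac{\delta}{2L})X$, and put $P(y)=\{p:(y,p)\in\Gamma\}$. For $F\in\mathcal F$, let $\bar F$ equal $F$ on $U$ and $+\infty$ elsewhere. Consider
$$\partial_\delta\bar F(y)=\{p:\ F(u)\ge F(y)+p^\top(u-y)-\delta\text{ for all }u\in U\}.$$
Since $y+\frac{\delta}{2L}\mathbb B\subseteq U$, its elements have norm at most $3L$. Taking $u=y_i$ and adding (11) shows that $\partial_\delta\bar F(y)\subseteq P(y)$. In particular, $P(y)$ contains a ball around any $q\in\partial F(y)$, so it is a convex body.

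Suppose that $|(p-p')^\top v|\le\delta/2$ for all $p,p'\in P(y)$. We claim that $v\in M(y)$. Fix $F\in\mathcal F$ and $q\in\partial F(y)$, and put $g(t)=\bar F(y+tv)-F(y)-t\,q^\top v\ge0$. The support function formula for the $\delta$-subdifferential of a closed convex function [17, Section 23] gives
$$\frac\delta2\ \ge\ \sup_{p\in\partial_\delta\bar F(y)}(p-q)^\top v\ =\ \inf_{t>0}\frac{g(t)+\delta}{t}\ \ge\ \min\{\delta,g(1)\}.$$
Therefore $y+v\in U$ and $g(1)\le\delta/2$. The same holds for $-v$, and adding the two bounds proves the claim.

Let $o+E$ be the John ellipsoid of $P(y)$, and let $E^\circ$ be the polar of $E$. Since $P(y)-P(y)\subseteq2nE$, the claim gives $\frac{\delta}{4n}E^\circ\subseteq M(y)$. Using $\operatorname{vol}E\cdot\operatorname{vol}E^\circ=(\operatorname{vol}\mathbb B)^2$, we obtain
$$\operatorname{vol}M(y)\cdot\operatorname{vol}P(y)\gtrsim\delta^n. \tag{14}$$

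**Step 3 (packing and covering)** For $x\in X$, the set $x+\frac1{34}M(x)$ lies in $\frac{33}{34}X+\frac1{34}U\subseteq U'$. By (13) and (14), each of its points $y$ satisfies $\operatorname{vol}P(y)\gtrsim\delta^n/\operatorname{vol}M(x)$. The part of $\Gamma$ above this set therefore has volume $\gtrsim\delta^n$. Disjointness gives the bound on $|V|$.

Now let $V$ be maximal and $y\in X$. For some $x\in V$, the sets $x+\frac1{34}M(x)$ and $y+\frac1{34}M(y)$ share a point $w$. By (13), $M(y)\subseteq4M(w)\subseteq16M(x)$. Hence $y-x\in\frac{17}{34}M(x)$. □

**Proposition 14.** For $\mu=0$ and any continuous $c$, the two-round method succeeds with probability at least $2/3$ and uses at most
$$C\varepsilon^{-2}\Big(L^{n/2}+\frac{L^n}{A+1}\Big)\log^{4+n/2}(L/\varepsilon)$$
samples.

*Proof.* Whenever $\mathcal F\ne\emptyset$, Lemmas 12 and 13 give
$$|V_j|\lesssim2^{-jn}L^n\nu+(\ell L/2^j)^{n/2}.$$
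Since $\kappa_{j+1}\lesssim2^j$ and $n\ge2$, the sum in (9) is at most $C(L^n\nu+J(\ell L)^{n/2})$. Together with the at most $L^{n/2}$ pilot samples, this proves the sample bound.

Lemma 9, with $m=1$ and $\beta=1/(6(A+1))$, shows that $\Lambda\in\mathcal F$ with probability at least $5/6$. On this event, Lemma 6(b) and the definition of $M$ show that $(\sigma_j(y),y)$ is a link of weight $2^j$ for $j<J$. Lemma 6(b) and Lipschitz continuity give weight $4\sqrt nL$ at level $J$. Lemma 7 then gives success with conditional probability at least $5/6$. □

### 5.4 The main theorems with discussion

Let $N^*(L,\mu,\varepsilon,A)$ be the least $N$ for which some sampling algorithm with pilot size $A$ succeeds with probability at least $2/3$ on every instance with parameters $(L,\mu)$.

**Theorem 15.** For each $n\ge2$ there are positive constants $C,L_0,\varepsilon_0$ such that the following holds. Let $L\ge L_0$, $\mu\in[0,\infty]$ and $0<\varepsilon\le\varepsilon_0$, and let $A\ge0$ be an integer. Put
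$$K=\min\{L+\mu,L^2\},\qquad\Psi=K^{n/2}+\min\Big\{L^n,\frac{K^n}{A+1}\Big\}.$$
Then
$$\frac{\Psi}{C\varepsilon^2}\ \le\ N^*(L,\mu,\varepsilon,A)\ \le\ \frac{C\,\Psi}{\varepsilon^2}\log^{4+n/2}(L/\varepsilon).$$
The upper bound is attained with at most two rounds. For $\mu\le L$, the lower bound holds already for linear $H(\bullet,z)$.

*Proof.* Propositions 2 and 3 give the lower bound. If $\Psi\ge L^n$, Corollary 8 gives the upper bound.

Otherwise $K=L+\mu$ and $\Psi=K^{n/2}+K^n/(A+1)$. Add $\frac\mu2\|x\|^2$ to $H$ and subtract it from $c$. This changes neither $f$ nor the densities $\pi_x$, and makes $H(\bullet,z)$ convex with Lipschitz constant at most $L'=\sqrt nK$ on $X$. Apply Proposition 14 with $L'$ in place of $L$ and pilot size $\min\{A,\lfloor(L')^{n/2}\rfloor\}$. □

Propositions 4 and 11 give the corresponding statement for convex problems.

**Theorem 16.** Fix $n\ge2$ and $k\ge1$. For $L\ge L_0(n,k)$ and $0<\varepsilon\le\varepsilon_0(n,k)$, let $N_k$ be the least sample size with which a $k$-round algorithm succeeds with probability at least $2/3$ whenever $c$ and all $H(\bullet,z)$ are convex and $L$-Lipschitz. Then
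$$L^{n/k}\ \lesssim\ N_k\ \lesssim\ \varepsilon^{-1}(L/\varepsilon)^{n/k}\log^2(L/\varepsilon).\qquad\square$$

**Remark 17.** We make three comments on these results.

1. Up to logarithmic factors, Theorem 15 has three regimes. A pilot with $A\le(K/L)^n$ saves nothing. Beyond this size, the cost falls in proportion to $1/A$. Once $A$ reaches $K^{n/2}$, neither a larger pilot nor further rounds help. For $\mu\ge L^2$ the middle regime disappears.

2. The lower bounds apply to the method of [11] for every proximal parameter, sample size schedule and rule for constructing surrogates from $c$ and the sampled functions. In Proposition 4 one may take $\widehat c=0$ and $\widehat H=H$, and the surrogation stationary points are then exactly the minimizers. Reaching a point within distance $1/L$ of such a point in $k$ iterations, with probability $2/3$, therefore requires order $L^{n/k}$ samples in the worst case.

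3. The logarithmic gap in Theorem 15 remains open, and Theorem 16 is nearly tight in $L$ but not in $\varepsilon$. The dimension is fixed, sampling is exact, and no running-time bound is claimed for constructing the cells or minimizing $c+\widehat\Lambda$. □

## A On Algorithms with Arbitrary Proposal Densities

The sample average approximation and stochastic majorization–minimization methods compared with AIS in [11] may use densities other than $\pi_x$. The next result covers them.

**Proposition 18.** The lower bounds of Theorems 15 and 16 remain valid if the algorithm knows $\Xi$, sees each sampled point $\zeta$, and may also spend a query to obtain $H(\bullet,z)$ at any chosen $z\in\Xi$.

*Proof.* Fix one of the finite families of Section 3, constructed for accuracy $2\varepsilon$. Let $\Xi$ consist of $Q$ disjoint closed unit intervals. For each mixture in the family, choose integers $Q_\alpha$ summing to $Q$ with $Q_\alpha/Q\to Z_\alpha(0)/Z(0)$. Assign $H_\alpha$ to $Q_\alpha$ of the intervals, in uniformly random order.

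The new log-normalizer does not depend on this order. Up to an additive constant, it converges uniformly to $\log Z$ as $Q\to\infty$. For large $Q$, an $\varepsilon$-minimizer of the new instance is therefore a $2\varepsilon$-minimizer of the mixture.

We simulate the stronger algorithm with the oracle of Definition 1, labelling intervals as they are used.

- For a sample at $x$, query the oracle at $x$. Attach the answer to a uniformly chosen unlabelled interval, and report it together with a uniform point of that interval.
- For an evaluation at $z$, query the oracle at $0$. Attach the answer to the interval containing $z$ unless that interval is already labelled, and report the label.

This simulation preserves the sample size, the pilot size and the number of rounds.

In the true experiment, given the past, at most $N$ intervals are labelled and the others carry the remaining functions in uniformly random order. Each simulated answer is thus within total variation distance $o(1)$ of the true answer as $Q\to\infty$, uniformly over histories and queries. For large $Q$, the simulation finds a $2\varepsilon$-minimizer with probability at least $0.6$ on every member of the family. This is all that the proofs in Section 3 require. □
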